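# Spatial Induction Heads from One Polynomial: A Short Proof of In-Context Learning of Cellular Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer can learn an unknown cellular automaton in context, with width independent of the size of the grid. The existing proofs locate the neighbors of a cell by Fourier analysis on the torus. We give a short proof that uses only the positions of tokens in the flattened sequence. One univariate polynomial directs each attention head to its cells, a triangular linear system decodes their states, and a second layer copies from matching examples. The same construction covers every number $h$ of first-layer heads. For $V$ states and a routing set $\mathcal U$, it has residual width $\mathcal O(|\mathcal U|V)$ and MLP width at most $hV^{\lceil|\mathcal U|/h\rceil}$. Both are within the original bounds, including their explicit constants.

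## 1 Introduction

An induction head predicts a token by finding an earlier occurrence of its context and copying what followed [8]. In a cellular automaton, the context of a cell is its neighborhood at the previous time step. Flattening the trajectory scatters this neighborhood through the sequence.

The main theorem of *Spatial Induction Heads* [1, Theorem 4.3] says that two layers still suffice. Let $\mathcal U$ be the set of offsets a token must read, let $1\le h\le|\mathcal U|$, and put $m=\lceil|\mathcal U|/h\rceil$. On a $d$-dimensional grid with $V$ states, a causal transformer with $h$ first-layer heads implements the optimal lookup-table learner to any accuracy, with residual and MLP widths

$$D=\mathcal O(hV^m+d),\qquad D_{\rm MLP}=\mathcal O(hV^m). \tag{1}$$

The proof in [1] fills three appendices. It uses trigonometric interpolation on a finite abelian group, a theorem of the alternative, a separate embedding of time, a genericity argument, and two analyses of attention leakage.

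We observe that the geometry can be ignored. A head has to read at most $m$ earlier positions, and any $m$ integers are the zero set of a nonnegative polynomial of degree $2m$. Our contributions are:

1. We prove (1) for every $h$ from three lemmas, each with a proof of a few lines (Section 4). The complete argument is in Appendices A and B.
2. The construction lowers the residual width to $\mathcal O(|\mathcal U|V)$. It also reproduces the learner's uniform guess on configurations it has not seen.
3. We give two variants that the main proof does not need (Appendix C). One treats the ends of rows when rows have no separators. The other shrinks the positional embedding.

## 2 Related work

**Spatial induction heads.** The problem, the routing set and the plan of routing, decoding and retrieval come from [1]. A later version by Kazemian, Xu, Thickstun and Dean [2] gives separate constructions for $h=|\mathcal U|$ and $h=1$. Both use Fourier addressing, and the second also needs a global labeling of the cells. That construction achieves MLP width $\mathcal O(V|\mathcal U|^3)$, an improvement on (1) that we do not reprove. Our use of a separator to supply a default prediction is a form of the prior token of [2].

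**Markov chains and causal graphs.** Nichani, Damian and Lee [7] copy each parent of a token with its own head and compare the parent tuples in a second layer. Our retrieval step is the same comparison. Rajaraman et al. [5] and Ekbote et al. [6] pack a contiguous context into one head by geometric attention weights, using relative positional encodings. We borrow these weights.

**Sparse attention and interpolation.** The closest precedent for our routing lemma is due to Sanford, Hsu and Telgarsky [3]. They use cyclic polytopes to average over an arbitrary small set of tokens, in a dimension independent of the sequence length. The squared polynomial below is the classical certificate that these polytopes are neighborly; see Gale [4]. We add an interpolation term to prescribe unequal weights. The decoding lemma is the memorization argument of Zhang et al. [9]. The ingredients are thus known, and our contribution is to show that they suffice for the theorem.

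## 3 Formulating the learning problem

### 3.1 Local rules on a torus

Let $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$ and $\mathcal S=\{1,\dots,V\}$, with $V\ge2$. Fix distinct offsets $\delta_1,\dots,\delta_k\in\mathcal G$. A rule $f:\mathcal S^k\to\mathcal S$ and an initial state determine a trajectory

$$x_{t,\mathbf i}=f(x_{t-1,\mathbf i+\delta_1},\dots,x_{t-1,\mathbf i+\delta_k}),\qquad 1\le t<T.$$

The argument of $f$ is the *parent configuration* of the cell $(t,\mathbf i)$. We write $e(x)\in\mathbb R^V$ for the one-hot vector of a state $x$. With $\hat e$ the unit step along a row, the routing set is

$$\mathcal U=\{\delta_1,\dots,\delta_k\}\cup\{\delta_1+\hat e,\dots,\delta_k+\hat e\}.$$

### 3.2 Tokenization and the prediction target

The trajectory is listed in row-major order at positions $1,\dots,N$, with a separator between time steps. Separators between rows, as in [1, Appendix G] and [2], are allowed but not required. Let $\sigma$ be the position of the separator just before step 1. An *example* is a cell token with $t\ge1$.

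A cell token has its own *address* $(t,\mathbf i)$. A separator just before the cell $(t,\mathbf i)$ gets the address $(t,\mathbf i-\hat e)$. Following [1, Section 4], the *target* of a token $n\ge\sigma$ with address $(t,\mathbf i)$ is the cell $(t,\mathbf i+\hat e)$.

**Definition 3.1 (Lookup prediction).** An example at a position $b\le n$ *matches* $n$ if it has the same parent configuration as the target of $n$. If there is a match, let $y_n^*=e(x)$, where $x$ is its state. Otherwise let $y_n^*=\mathbf 1/V$.

Since $f$ is deterministic, every match has the same state as the target. This is the prediction of the optimal learner [1, Algorithm 1].

If $d=1$ or rows have separators, every example is the target of the token just before it. In the remaining layout, the token after the end of a row is not at offset $\hat e$. Appendix C.1 shows how to predict that token too.

### 3.3 The transformer

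The input at each position is a token embedding plus a positional embedding in $\mathbb R^D$. A head scores each pair $b\le n$ by a bilinear form in the two residual vectors. It adds to position $n$ the softmax average of a linear function of the residual vectors at $b\le n$. An MLP has one hidden ReLU layer and also adds its output to the residual stream. As in [1], arithmetic is over the reals and there is no layer normalization. The parameters may depend on the grid, the offsets and $N$, but not on the rule or the initial state.

## 4 A polynomial construction for spatial routing

Layer 1 gives each token one *slot* in $\mathbb R^V$ for each offset in $\mathcal U$, and fills it with the state at that offset in the previous time step. Layer 2 compares slots. The three lemmas below are proved in Appendix A.

### 4.1 Constructing the positional embeddings

Give position $b$ the key $(b,b^2,\dots,b^{2r})$. A query is then a list of coefficients, so each token can choose its own polynomial in $b$ as its score.

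**Lemma 4.1 (Routing).** *Let $\alpha$ be a probability distribution on $\{1,\dots,n\}$ supported on at most $r$ points. There are vectors $q(\lambda)\in\mathbb R^{2r}$ such that the softmax over $b\le n$ of $\langle q(\lambda),(b,\dots,b^{2r})\rangle$ tends to $\alpha$ as $\lambda\to\infty$.*

The support is arbitrary. Time steps, periodic boundaries and the dimension of the grid therefore need no separate treatment.

### 4.2 Decoding by interpolation

With weights proportional to $V,V^2,\dots,V^r$, a head reads $r$ states as the digits of one number. The MLP only has to be correct at the $V^r$ possible values of this number.

**Lemma 4.2 (Decoding).** *Given $0=z_0<z_1<\dots<z_p$ and vectors $F_1,\dots,F_p$, there are vectors $a_j$ such that $\phi(z)=\sum_{j=0}^{p-1}a_j\operatorname{ReLU}(z-z_j)$ satisfies $\phi(0)=0$ and $\phi(z_l)=F_l$ for $1\le l\le p$.*

### 4.3 Retrieval by matching

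The inner product of two lists of one-hot vectors counts their agreements. Matches score $k$ and other examples score at most $k-1$. We give the separator $\sigma$ the score $k-\frac12$, so it wins exactly when there is no match.

**Lemma 4.3 (Retrieval).** *Suppose a head sees at most $N$ tokens, with scores $cs_b$ for some $c>0$ and with probability vectors as values. If every token whose value differs from $y$ has $s_b\le\max_{b'}s_{b'}-g$, where $g>0$, then the output is within $2Ne^{-cg}$ of $y$ in $\ell_1$.*

**Theorem 4.4 (Spatial in-context learning).** *Let $\varepsilon>0$, $h\in\{1,\dots,|\mathcal U|\}$ and $m=\lceil|\mathcal U|/h\rceil$. There is a two-layer causal transformer whose output satisfies $\|\hat y_n-y_n^*\|_1\le\varepsilon$ for every rule, every initial state and every $n\ge\sigma$. Layer 1 has $h$ heads, and Layer 2 has one head and no MLP. The widths are*

$$D=|\mathcal U|(V+2)+2(V+m+1),\qquad D_{\rm MLP}\le hV^m.$$

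*If $m=1$, Layer 1 needs no MLP either.*

The proof is in Appendix B. For $\varepsilon<1$, the largest coordinate of $\hat y_n$ is exactly the target's state whenever a match exists.

Since $|\mathcal U|\le hm$, $V+2\le2V$ and $mV\le V^m$, we have

$$D\le 2hV^m+2(V+m)+2.$$

This proves (1). It also meets the explicit widths in the restatement [1, Theorem F.1]. These are $D\le2(h+1)V+2d+2$ for $m=1$, and $D\le2hV^m+2(m+V+d)+2$ with MLP width $4hV^m$ for $m>1$.

That restatement also records the share of $D$ that its construction spends on position: $2d+2$ coordinates for $m=1$ and at most $2(m+d)+2$ otherwise. This allocation is not part of [1, Theorem 4.3], and ours is different, with $2m+2|\mathcal U|+1$ positional coordinates. Appendix C.2 recovers the original allocation when $m=1$, when $d=1$, and on all grids that are large relative to the offsets. We do not prove it in the remaining case. For general sets of $m$ offsets, the later version [2] states the weaker addressing bound $\mathcal O(md\log m)$ instead.

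## 5 Conclusion and future work

The width of a spatial induction head is independent of the grid because each token reads few positions. Where those positions lie plays no role in the proof. The price is numerical range: our keys reach $N^{2m}$, whereas Fourier features are bounded. The result concerns representation only. It would be interesting to know whether training ever finds embeddings of this kind.

## A Deferred proofs of the lemmas

*Proof of Lemma 4.1.* Let $A$ be the support of $\alpha$. Let $I$ be the polynomial of degree less than $|A|$ with $I(a)=\log\alpha(a)$ on $A$, and set

$$P_\lambda(b)=I(b)-\lambda\prod_{a\in A}(b-a)^2.$$

Then $e^{P_\lambda(b)}\to\alpha(b)$ for every $b\le n$. Let $q(\lambda)$ list the coefficients of $b,\dots,b^{2r}$ in $P_\lambda$. Dropping the constant term does not change the softmax. □

*Proof of Lemma 4.2.* Every term vanishes at $0$. The equations $\sum_{j<l}a_j(z_l-z_j)=F_l$ form a triangular system with nonzero diagonal. □

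*Proof of Lemma 4.3.* Each token whose value differs from $y$ has weight at most $e^{-cg}$. Two probability vectors are at $\ell_1$ distance at most 2. □

## B Proof of the main theorem

Partition $\mathcal U$ into $h$ nonempty sets $S_1,\dots,S_h$ of size at most $m$. In Steps 1–3 we compute with the limiting attention weights of Lemma 4.1. We return to finite $\lambda$ at the end.

**Step 0: Residual stream.** We use four blocks, whose dimensions sum to the stated $D$.

| Block | Initial content at position $n$ | Dimension |
|---|---|---|
| Token | one-hot vector of the state or of "separator" | $V+1$ |
| Position | $(n,\dots,n^{2m})$, a query in $\mathbb R^{2\lvert S_\gamma\rvert}$ for each head $\gamma$, and a scalar $\beta_n$ | $2m+2\lvert\mathcal U\rvert+1$ |
| Slots | $X_n(u)=0\in\mathbb R^V$ for each $u\in\mathcal U$ | $\lvert\mathcal U\rvert V$ |
| Output | $0$ | $V$ |

Set $\beta_n=0$ at examples, $\beta_\sigma=k-\frac12$, and $\beta_n=-1$ elsewhere. The token block sums to 1, so the constant 1 is available as a query coordinate.

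**Step 1: Routing.** Consider a head with offsets $S_\gamma=\{u_1,\dots,u_r\}$, and put $\alpha_j=V^j/(V+\dots+V^r)$. By Lemma 4.1, choose its queries so that:

- a token $n>\sigma$ with address $(t,\mathbf i)$ puts weight $\alpha_j$ on the cell $(t-1,\mathbf i+u_j)$, which precedes it;
- a token $n\le\sigma$ attends to itself.

These queries depend only on the position. The value is $e(x)$ at a cell in state $x$ and $0$ at a separator, and the head writes to slot $u_1$.

A separator $n\le\sigma$ thus receives $0$. Every other token receives

$$w(\mathbf x)=\sum_{j=1}^r\alpha_j\,e(x_j)$$

for some $\mathbf x\in\mathcal S^r$. For $n>\sigma$ we have $x_j=x_{t-1,\mathbf i+u_j}$. For a cell of step 0, every $x_j$ is its own state.

**Step 2: Decoding.** The number $z(\mathbf x)=\langle(1,\dots,V),w(\mathbf x)\rangle=\sum_j\alpha_jx_j$ is a linear function of slot $u_1$. It is positive, and it determines $\mathbf x$ by uniqueness of the base-$V$ expansion with digits $x_j-1$. By Lemma 4.2, $V^r$ ReLU units realize

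$$0\mapsto0,\qquad z(\mathbf x)\mapsto\big(e(x_1)-w(\mathbf x),\,e(x_2),\dots,e(x_r)\big).$$

Add this vector to the slots $u_1,\dots,u_r$. All heads together use at most $hV^m$ units. If $m=1$, the added vector is zero and the MLP can be omitted.

Now every slot is one-hot or zero, and the slots of $\sigma$ are zero. A token $n>\sigma$ with address $(t,\mathbf i)$ has

$$X_n(u)=e(x_{t-1,\mathbf i+u})\qquad\text{for all }u\in\mathcal U. \tag{2}$$

**Step 3: Retrieval.** The Layer 2 head uses the bilinear score $c\,s(n,b)$, where

$$s(n,b)=\sum_{j=1}^k\big\langle X_n(\delta_j+\hat e),\,X_b(\delta_j)\big\rangle+\beta_b. \tag{3}$$

Its value is $e(x)$ at a cell in state $x$ and $\mathbf 1/V$ at a separator. It writes $\hat y_n$ to the output block.

Let $n\ge\sigma$ and $b\le n$. The sum in (3) is at most $k$, and it is zero for $b=\sigma$. If $b$ is an example, then $n>\sigma$, and by (2) the sum counts the agreements between the parent configurations of $b$ and of the target of $n$. Hence

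$$s(n,b)\ \begin{cases}=k&\text{if $b$ matches $n$,}\\ =k-\frac12&\text{if }b=\sigma,\\ \le k-1&\text{otherwise.}\end{cases}$$

The highest score belongs to the matches if there are any, and to $\sigma$ if there are none. In both cases the winning tokens have value $y_n^*$. Lemma 4.3 gives $\|\hat y_n-y_n^*\|_1\le2Ne^{-c/2}$.

**Error budget.** Fix $c$ with $2Ne^{-c/2}\le\varepsilon/2$. The parameter $\lambda$ enters only the Layer 1 queries, which no later stage reads. For each input, the output is a continuous function of the Layer 1 attention weights, and these converge as $\lambda\to\infty$ to the weights used above. There are finitely many inputs and positions. So one finite $\lambda$ brings every output within $\varepsilon/2$ of its limit. □

## C Two variants

### C.1 Row ends without separators

Here the target of a token $n\ge\sigma$ is the next token, whenever that is a cell. At the end of a row, the parents of the token and of its target may together occupy more than $|\mathcal U|$ cells. The bounds (1) still hold.

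**Proposition C.1.** *With these targets, in either layout, there is a transformer with the same heads as in Theorem 4.4, no Layer 2 MLP, $D=\mathcal O(hm+V)$ and $D_{\rm MLP}\le2hV^m$, such that $\|\hat y_n-y_n^*\|_1\le\varepsilon$ whenever $n$ has a match.*

Without a match, its guess need not be uniform. The optimality argument of [1, Theorem B.1] does not depend on that guess.

*Proof.* Split $\{1,\dots,k\}$ into at most $h$ groups of size at most $m$, one per head, leaving any other heads idle. Put $R=V^m$. For a group $\{j_1,\dots,j_r\}$, the *code* of $\mathbf x\in\mathcal S^k$ is $\sum_lV^{l-1}(x_{j_l}-1)\in\{0,\dots,R-1\}$.

For $n\ge\sigma$, let $K$ and $Q$ be the codes of the parent configurations of the token and of its target. At least one of them is defined. If the other is not, set it equal to the first. Then

$$z=K+Q/(2R)$$

is a positive combination of the numbers $x-1$ at no more than $2m$ earlier cells. Its total weight does not depend on $n$. By Lemma 4.1, one head with a rescaled value computes $z$ in the limit. Give separators the value 0, and let tokens $n<\sigma$ attend to themselves. They receive a number of the same form, with $K=Q$ the code of a constant configuration.

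Apply Lemma 4.2 at the nodes $0,\frac12,1,\dots,R-\frac12$, prescribing $(a,a^2)$ at both $a$ and $a+\frac12$ for each integer $a$. The interpolant is affine between consecutive nodes, and $z\in[K,K+\frac12]$. So fewer than $2R$ units compute $(K,K^2)$. Then $Q=2R(z-K)$ is a linear function of the residual stream. Each head needs $4m$ query coordinates and three more for $z,K,K^2$, and the heads share $4m$ key coordinates.

Collect the codes of all groups into integer vectors $\mathbf K_n,\mathbf Q_n$. Set $\beta_b=0$ at examples and $\beta_b=-1$ elsewhere, and use the bilinear score

$$s(n,b)=2\langle\mathbf Q_n,\mathbf K_b\rangle-\|\mathbf K_b\|^2+\beta_b=\|\mathbf Q_n\|^2-\|\mathbf Q_n-\mathbf K_b\|^2+\beta_b.$$

Matches beat all other tokens by at least 1. Lemma 4.3 and the error budget of Appendix B finish the proof. □

### C.2 A smaller positional block

This variant returns to the Fourier features of [1].

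**Proposition C.2.** *Regard the offsets as fixed integer vectors. The positional block in Theorem 4.4 can be replaced by one of dimension $2d+2$ if $m=1$. If $m>1$, it can be replaced by one of dimension $2(m+d)+2$, provided that $d=1$ or that $\min_\ell W_\ell$ is large enough in terms of the offsets.*

*Proof.* **Space.** Let $\rho(u)=\sum_\ell W_\ell^2\sin^2(\pi u^{(\ell)}/W_\ell)$, where $u^{(\ell)}$ is the $\ell$-th coordinate of $u$. For each head we construct $g_\lambda:\mathcal G\to\mathbb R$, of size $\mathcal O(\lambda^2)$, that equals $\log\alpha_j$ at $u_j$ and tends to $-\infty$ elsewhere. If $m=1$, take $g_\lambda(u)=-\lambda\rho(u-u_1)$.

If $m>1$, choose a character $\chi$ of $\mathcal G$ such that each $v\in\mathcal U$ is the only minimizer of $\rho$ on $\{u:\chi(u)=\chi(v)\}$. For $d=1$, an injective character works. In general, $4\|u\|^2\le\rho(u)\le\pi^2\|u\|^2$ for the shortest representative of $u$. So it suffices that $\chi$ be injective on the integer ball of radius $2\max_{v\in\mathcal U}\|v\|$. If $1,\theta_1,\dots,\theta_d$ are rationally independent, then $u\mapsto\exp(2\pi\sqrt{-1}\,\langle\theta,u\rangle)$ is injective on this finite ball. For large $W_\ell$, it stays injective when each $\theta_\ell$ is rounded to a multiple of $1/W_\ell$, and this gives $\chi$.

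The values $\chi(u_j)$ are distinct. Let $I$ and $J$ be complex polynomials of degree less than $r$ with $I(\chi(u_j))=\log\alpha_j$ and $J(\chi(u_j))=\rho(u_j)$. Put

$$g_\lambda(u)=\operatorname{Re}I(\chi(u))-\lambda\big[\rho(u)-\operatorname{Re}J(\chi(u))\big]-\lambda^2\prod_{j=1}^r|\chi(u)-\chi(u_j)|^2.$$

This equals $\log\alpha_j$ at $u_j$. The middle term suppresses every other $u$ with $\chi(u)=\chi(u_j)$, and the last term suppresses the rest.

Store the real and imaginary parts of the $d$ coordinate characters at each token's address. If $m>1$, also store those of $\chi,\dots,\chi^m$. Every character satisfies $\psi(\mathbf i'-\mathbf i)=\psi(\mathbf i')\overline{\psi(\mathbf i)}$, so $g_\lambda(\mathbf i'-\mathbf i)$ is bilinear in these features up to a constant.

**Time.** Store two more coordinates $(\tau_n,\tau_n^2)$. Here $\tau_n=\eta^t$ at address $(t,\mathbf i)$, with $0<\eta<1$, except that $\tau_\sigma=2$. Use the Layer 1 score

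$$g_\lambda(\mathbf i_b-\mathbf i_n)-\lambda^3\,\mathbb 1[b\text{ is a separator}]-\lambda^4(\tau_b-\tau_n/\eta)^2.$$

It is bilinear after dropping terms that depend only on $n$. For $n\ge\sigma$, its softmax tends to the weights of Step 1. The slots of these tokens therefore have the same limits as before.

**Bias.** The heads output convex combinations of fixed values, and the MLP is fixed. Hence the sum in (3) is at most some $M\ge1$, independent of $\lambda$ and $\eta$. Let $p$ be the quadratic with $p(0)=0$, $p(1)=-M$ and $p(2)=M+k-\frac12$. Replace $\beta_b$ by

$$p(\tau_b)-M\,\mathbb 1[b\text{ is a separator}],$$

which is linear in the stored coordinates. Choose $\eta$ so that $|p(\eta^t)|\le\frac18$ for all $t\ge1$.

Up to errors that vanish as $\lambda\to\infty$, matches now score at least $k-\frac18$, the token $\sigma$ scores $k-\frac12$, and all others score at most $k-\frac78$. For large $\lambda$, Lemma 4.3 applies with $g=\frac14$. A large $c$ then gives error at most $\varepsilon$. □
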